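# NON-LINEAR CONTROL VARIATES FOR GENERALIZED JACKSON NETWORKS IN HEAVY TRAFFIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a queueing network with spare capacity $\varepsilon$, a time average typically needs order $\varepsilon^{-2}\delta^{-2}$ events to estimate a mean queue length to within $\delta/\varepsilon$. We show that a parameterized control variate, fitted in a pilot phase, lowers the cost to $\delta^{-2}$ times a power of $\log(1/(\varepsilon\delta))$. The factor $\delta^{-2}$ is necessary. The result covers Lipschitz functions of the queue lengths in open single-class networks of single-server stations. Its constants are polynomial in the number of stations and the expected numbers of visits. We assume that the input distributions have exponential moments and known means, and that the interarrival distributions have a density component. Otherwise they need only be available through samples. If the means are unknown, order $\varepsilon^{-2}\delta^{-2}$ samples are necessary.

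## 1 INTRODUCTION

This paper constructs a control variate that removes, up to logarithms, the extra cost of simulating a generalized Jackson network in heavy traffic. We begin with the origin of that cost.

If the busiest station has spare capacity $\varepsilon$, its queue is typically of order $1/\varepsilon$ and forgets its past in a time of order $\varepsilon^{-2}$. A relative error $\delta$ therefore calls for a run of length of order $\varepsilon^{-2}\delta^{-2}$ (Whitt 1989, Asmussen 1992).

Kim and Henderson (2007) give this difficulty as a reason to study steady-state controls that depend non-linearly on a parameter $\theta$. They choose $\theta$ in a pilot phase and use it in an independent production phase. Their theorems concern a fixed process. Their very large variance reductions occur in an autoregressive example whose family contains a zero-variance control. It remains to be seen whether a fitted control can remove the factor $\varepsilon^{-2}$ in a network, where no such control is known.

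We prove that one can. The expected cost is
$$O\big(\delta^{-2}\log^{12}(1/(\varepsilon\delta))\big),$$
for all loads and accuracies at once (Theorem 1). This is optimal up to the logarithm, and knowledge of the input means is indispensable (Theorem 9). No input density, variance or one-step expectation is required.

Our control is a copy of the network driven by Gaussian random walks, and $\theta$ is the vector of their standard deviations. The main step computes such walks *from samples of an unknown distribution*, in almost linear time, so that they stay within a polylogarithmic distance of the real inputs. The Gaussian network can be advanced in long steps, so its mean is cheap to estimate. A second step shows that the real network, feedback included, forgets its initial state in time $\varepsilon^{-2}$, up to logarithms.

Several lines of earlier work are relevant. For the single-server queue, Minh and Sorli (1983) and Henderson and Glynn (2002) give estimators that improve greatly on the time average in heavy traffic. For Markovian multiclass networks, Henderson and Meyn (2020) study quadratic and fluid controls. In their example the gain from the quadratic control falls from 120 at load 0.2 to 1.0 at load 0.99, and the fluid control does better at high loads. Blanchet and Chen (2019) sample generalized Jackson networks exactly in steady state. We know of no earlier bound of the above form for networks with general inputs.

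The closest complexity result is that of Blanchet et al. (2020). They estimate stationary means of reflected Brownian motion at a cost of about $\delta^{-2}$, using the multilevel method of Giles (2008). That process is the heavy-traffic limit of the network (Gamarnik and Zeevi 2006), but at a fixed load it leaves a bias. Even if the relative bias is $O(\varepsilon)$, switching to direct simulation costs $\delta^{-4}$ when $\delta$ is just below $\varepsilon$. We use the same multilevel idea for the mean of our control, which is thus a quasi control variate in the sense of Emsermann and Simon (2002).

Our coupling is built on that of Komlós, Major, and Tusnády (1975). Splitting in both time and value is familiar from bivariate empirical processes (Castelle and Laurent-Bonvalot 1998). Fomichov, González Cázares, and Ivanovs (2021) give a different sample-based coupling, which reorders Brownian increments, and apply it to multilevel simulation of Lévy processes.

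Section 2 states the problem and the main theorem. Section 3 compares the network with its coarse versions, and Section 4 constructs the controls. Section 5 treats the initial transient, and Section 6 assembles the estimator. Section 7 derives the lower bounds from an example, and Section 8 concludes.

## 2 THE ESTIMATION PROBLEM

There are $d$ single-server, first-in first-out stations, initially empty. Station $i$ has external renewal arrivals of rate $\gamma_i\ge0$ and i.i.d. service times of mean $1/\mu_i$. Routing is Markovian, with a matrix $P$ of spectral radius less than 1. All these inputs are independent. Put $R=I-P^T$, and let $b$ be the largest entry of $R^{-1}$. Let $Q(s)$ be the vector of queue lengths at time $s$, and let $|\cdot|$ be the maximum norm. Fix $\kappa\in(0,1/4]$.

**Assumption A1** The rates $\mu_i$ and the nonzero rates $\gamma_i$ lie in $[\kappa,1/\kappa]$. Interarrival and service times are strictly positive. Each such time, divided by its mean, is a variable $X$ with $Ee^{\kappa X}\le2$.

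**Assumption A2** Each interarrival distribution dominates $\kappa$ times Lebesgue measure on some interval of length $\kappa$.

**Assumption A3** Every entry of $\eta=\mu-R^{-1}\gamma$ is at least $\varepsilon$, where $0<\varepsilon\le1/2$.

Service times may be discrete or deterministic, and the stations need not be equally loaded.

An algorithm is given $\gamma,\mu,P,\kappa,\varepsilon$, and can draw samples from the input distributions. We charge one unit for a sample, a uniform random number, an evaluation of the cost function, or an operation on real numbers. These operations include the elementary functions and the normal quantile function.

Throughout, $C$ denotes a quantity of the form $C_\kappa(db)^p$, where $C_\kappa$ depends only on $\kappa$ and $p$ is an absolute constant. Its value can change from line to line.

**Theorem 1.** *Suppose that **A1–A3** hold and that $|f(x)-f(x')|\le|x-x'|$ on $\mathbb R^d$. Then*
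$$\alpha=\lim_{s\to\infty}\frac1s\int_0^sEf(Q(u))\,du$$
*exists. There is an algorithm that, given $\delta\in(0,1/2]$, returns $\hat\alpha$ with*
$$E(\hat\alpha-\alpha)^2\le(\delta/\varepsilon)^2$$
*at an expected cost of at most $C\delta^{-2}\log^{12}(C/(\varepsilon\delta))$. The number of input samples that it draws is deterministic.*

**Remark 1.** In the usual heavy-traffic regime a bottleneck queue has mean of order $1/\varepsilon$, so $\delta$ is a relative error. Under the customary extra condition that interarrival times are unbounded, $\alpha$ is the mean of $f(Q)$ under the stationary distribution (Dai and Meyn 1995).

We may assume that $f(0)=0$. The proofs use a parameter $L\ge1$ and a horizon $t$, which is a power of 2 satisfying
$$t\ge C_0L^3/\varepsilon^2. \tag{1}$$
Here $C_0$ is a large constant of type $C$, chosen after the other constants of that type. Let $n$ be the least power of 2 exceeding $10t/\kappa$.

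A quantity is *negligible* if it is at most $t^pe^{-L/p}$ for an absolute constant $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Arrival counts, queue lengths and residual times up to time $4t$ have moments bounded by powers of $t$. By the Cauchy–Schwarz inequality, exceptional events therefore make negligible contributions to their expectations.

## 3 THE NETWORK AND ITS COARSE VERSIONS

Regard the interarrival times, service times and routing decisions at each station as i.i.d. *stacks*, used in order. Let $\omega^A_i$ and $\omega^D_i$ be the partial sums of the variables $X-1$ for the interarrival and service stacks of station $i$. Set $\omega_i^A=0$ if $\gamma_i=0$. Encode a routing decision as the unit vector of the next station, or as 0 for an exit. Let $\omega^R_i$ be the centered partial sums of these vectors.

We consider these walks on $[0,n]$, interpolated linearly and held constant outside that interval. Write $\omega$ for the collection and $\|\cdot\|$ for the supremum norm. Call $\omega$ *regular* if each scalar component satisfies
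$$|\omega(x)-\omega(x')|\le C_1\big(\sqrt{L|x-x'|}+L\big)\quad\text{for all }x,x',$$
where $C_1$ is large and depends only on $\kappa$. By Bernstein's inequality and a union bound, the real inputs are regular w.o.p.

Given a right-continuous *noise* $e=(e^A,e^D,e^R)$ with left limits and $e(0)=0$, define
$$A(s)=\gamma s-e^A(s),\qquad D(s)=\mu s-y(s)-e^D(s),\qquad Q=A-RD+e^R. \tag{2}$$
Here $y$ is nondecreasing, $y(0)=0$, $Q\ge0$, and $y_j$ increases only when $Q_j=0$. Thus $Q=\chi+Ry$, where
$$\chi(s)=-R\eta s-e^A(s)+Re^D(s)+e^R(s).$$
This reflection problem has a unique solution, characterized by
$$y_j(s)=\sup_{u\le s}\big(P^Ty(u)-\chi(u)\big)_j^+$$
(Harrison and Reiman 1981; Chen and Yao 2001, Chapter 7).

Consequently $\sup|y-y'|\le R^{-1}\sup|\chi-\chi'|$, with absolute values and suprema taken coordinate by coordinate. Write $N=(A,D)$. For some $K\le C$,
$$\|N-N'\|+\|Q-Q'\|\le K\|e-e'\|. \tag{3}$$
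Restarting at the left end of an interval of length $h$, and comparing with a constant input, also gives
$$\operatorname{osc}N\le K(h+\operatorname{osc}e) \tag{4}$$
for the oscillations over that interval.

In a network, the noise is read from the stacks at the current counts. Accordingly, put
$$\Psi_\omega(N)=\Big((\omega^A_i(A_i))_i,\ (\omega^D_i(D_i))_i,\ \sum_i\omega^R_i(D_i)\Big).$$
Call $e$ *$\zeta$-consistent with $\omega$* if $|e(s)-\Psi_\omega(N(s))|\le\zeta$ for $s\le t$. We keep this random time change in every approximation, as Kurtz (1978) does for density-dependent chains. Discarding it causes the error of order $t^{1/4}$ in the classical strong approximation of networks (Horváth 1992).

**Lemma 2.** *Suppose that $\omega$ is regular and $\|\omega-\omega'\|\le\zeta$. If $e$ and $e'$ are $\zeta$-consistent with $\omega$ and $\omega'$ respectively, then $|Q-Q'|\le C(\zeta+L)$ on $[0,t]$.*

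*Proof.* Regularity gives
$$|\Psi_\omega(N)-\Psi_\omega(N')|\le dC_1\big(\sqrt{L|N-N'|}+L\big)\le\frac{|N-N'|}{2K}+CL.$$
By (3), $\|e-e'\|\le C(\zeta+L)+\|e-e'\|/2$. Rearrange and apply (3) again. ∎

**Lemma 3.** *If the real inputs $\omega$ are regular, the following hold on $[0,4t]$.*

*(i) Residual times are at most $CL$, and an interval of length $h$ contains at most $C(h+L)$ events.*

*(ii) The network solves (2) with a noise satisfying $|e-\Psi_\omega(N)|\le CL$.*

*(iii) $|Q|\le CL/\varepsilon$.*

*The same holds if the first external arrivals occur at prescribed times of at most $CL$.*

*Proof.* Any $k$ consecutive normalized stack items sum to $k$, up to an error of $C_1(\sqrt{Lk}+L)$. Hence the first $n$ items last beyond time $4t$, and (i) follows.

Let $A$ and $D$ count external arrivals and service completions. Let $y_j$ be $\mu_j$ times the cumulative idle time of station $j$, and define $e$ by (2). Then $e^R=\sum_i\omega_i^R(D_i)$. Also, $D_j+\omega^D_j(D_j)$ is $\mu_j$ times the total length of the completed services. It differs from $\mu_js-y_j$ by at most one normalized service time. Arrivals are treated in the same way, and a prescribed first arrival adds at most $CL$. This proves (ii).

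Put $w=R^{-1}Q$, so that $w=P^Tw+Q$. Let $w_j^*$ be the supremum of $w_j$ on $[0,4t]$. By (i) and (ii), the noise changes by at most $C(\sqrt{Lh}+L)$ in time $h$. Just before a busy period of station $j$ starts, $w_j\le(P^Tw^*)_j$. During that period $y_j$ is constant, so after time $h$ in it,
$$w_j\le(P^Tw^*)_j-\varepsilon h+C(\sqrt{Lh}+L)\le(P^Tw^*)_j+CL/\varepsilon.$$
The last bound also holds when station $j$ is idle. Thus $Rw^*\le(CL/\varepsilon)\mathbf 1$. Since $R^{-1}\ge0$ and $Q\le w$, (iii) follows. ∎

We now define the *coarse network* with step $h$, a power of 2 not exceeding $t$. Let $\omega_h$ interpolate $\omega$ linearly between multiples of $h$. Set $e(0)=0$ and
$$e(kh+h)=\Psi_{\omega_h}(N(kh)),$$
interpolate $e$ linearly, and solve (2). Let $J_h(\omega)$ be the resulting value of $f(Q(t))$, truncated to $[-t^2,t^2]$. For $h=t$ the noise vanishes, so $J_t=0$.

This recursion is explicit. Suppose that a step starts with $Q=q$ and that $\chi$ changes by $x$ during it. For $v\in[0,1]$, let $z(v)$ be the least vector $z\ge0$ with $q+vx+Rz\ge0$. If $z_j(v)>0$, coordinate $j$ of this inequality is tight. Each $z_j$ is piecewise linear and convex, with $z_j(0)=0$, and hence nondecreasing. So $z$ is the increment of $y$.

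The vector $z(1)$ is found with at most $d$ linear solves (Chandrasekaran 1970). Given $\omega$ at multiples of $h$, computing $J_h(\omega)$ therefore costs at most $Ct/h$.

**Lemma 4.** *There is a power of 2, $h_0\in[L,CL]$, such that the following hold for regular $\omega$ and $h_0\le h\le t$.*

*(i) The noise of the coarse network is $C\sqrt{hL}$-consistent with $\omega$.*

*(ii) $|J_h(\omega)-J_h(\omega')|\le C\|\omega-\omega'\|$ for every $\omega'$.*

*Proof.* For $h\ge L$ the slopes of $\omega_h$ are at most $2C_1\sqrt{L/h}$. Choose $h_0$ so that $\Psi_{\omega_h}$ has Lipschitz constant at most $1/(2K)$.

Let $o_k$ be the oscillation of $N$ in step $k$. By (4), $o_k\le Kh+o_{k-1}/2$, so $o_k\le2Kh$. Thus $e(s)$ is a convex combination of values of $\Psi_{\omega_h}$ at points within $4Kh$ of $N(s)$. Regularity and $\|\omega_h-\omega\|\le C\sqrt{hL}$ give (i).

For (ii), the recursion gives $\|e-e'\|\le\|N-N'\|/(2K)+d\|\omega-\omega'\|$. Apply (3). ∎

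## 4 CONTROLS FROM SAMPLES

Consider one interarrival or service stack. Let $\xi_k=X_k-1$ have unknown variance $\sigma^2$, and let $S(k)=\xi_1+\cdots+\xi_k$. A *dyadic block* is a set $I=\{j2^k+1,\ldots,(j+1)2^k\}$ with $k\ge1$ and $j\ge0$. Its Haar coefficient $H_I$ is the sum of the $\xi$'s in its left half minus the sum in its right half.

We wish to turn each $H_I$ into a normal variable. Its distribution is unknown, but the order of a sample is uniform given its values. That suffices.

We use the following result of Komlós, Major, and Tusnády (1975, Theorem 1). Let $m$ be a power of 2, and let $g_1,\ldots,g_m$ be independent standard normals. Construct independent fair signs $s_1,\ldots,s_m$ by their dyadic scheme. In that scheme the total of the signs is the quantile transform of the Gaussian total. Each block total is then split between its halves by the conditional quantile transform of the corresponding Gaussian Haar coefficient. Then
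$$\Pr\Big(\max_{k\le m}\Big|\sum_{j\le k}(s_j-g_j)\Big|>C(\log m+x)\Big)\le Ce^{-x}. \tag{5}$$

This scheme can be run backwards. Given the signs, draw an independent uniform point in each binomial or hypergeometric quantile cell that they determine, and apply the normal quantile function. This produces the Gaussian total and Haar coefficients, and hence the $g_j$, with the same joint law. A block's quantile cell takes time proportional to its length, so the cost is $O(m\log 2m)$.

**Proposition 5.** *Under **A1**, and without knowing the law of $\xi_1$, one can compute a variable $Z_I$ from the items of each dyadic block $I$ and auxiliary uniforms, at cost $O(|I|\log|I|)$. The $Z_I$ are independent standard normals, and for $x\ge1$,*
$$\Pr\big(\big|H_I-\sigma|I|^{1/2}Z_I\big|>Cx^2\big)\le C|I|e^{-x}.$$
*The constants depend only on $\kappa$.*

*Proof.* Attach independent uniform labels to the items to break ties. Let $|I|=2m$. Match the left half of $I$ to the right half by a uniform random bijection. Sort the $m$ pairs by their absolute differences $v_1\ge\cdots\ge v_m$. Let $s_k=1$ if the larger member of pair $k$ is on the left, and $s_k=-1$ otherwise. Then $H_I=\sum_k s_kv_k$.

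Generate $g_1,\ldots,g_m$ from these signs by the backward scheme, and put
$$Z_I=\frac{\sum_kv_kg_k}{(\sum_kv_k^2)^{1/2}}.$$
If the denominator vanishes, take $Z_I=g_1$.

We show by induction on $|I|$ that, given the unordered set of items in $I$, the variables $Z_J$ with $J\subseteq I$ are independent standard normals. A split into halves together with a matching is equivalent to a partition into pairs together with a vector of signs. All these objects are equally likely. Hence, given the unordered pairs, the signs are independent and fair, and $Z_I$ is standard normal.

Now condition also on the split, the matching of items, and the uniforms used in the backward scheme for $I$. The two halves are still in independent uniform orders. The induction hypothesis applies to each, which proves the claim.

For the error bound we may assume that $x\ge\log|I|$. Summation by parts and the monotonicity of the $v_k$ give
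$$\Big|\sum_kv_k(s_k-g_k)\Big|\le v_1\max_k\Big|\sum_{j\le k}(s_j-g_j)\Big|.$$
By **A1** and (5), this is at most $Cx^2$ outside an event of probability $Cme^{-x}$.

Before sorting, the differences are i.i.d. with second moment $2\sigma^2$. Put $a=\sigma|I|^{1/2}$. Truncating them at $Cx$ changes none of them, except with probability $Cme^{-x}$, and changes $E\sum v_k^2$ by at most 1. The truncated squares are at most $Cx^2$ and have total variance at most $Cx^2a^2$. Bernstein's inequality gives
$$\Big|\sum_kv_k^2-a^2\Big|\le C(ax^{3/2}+x^3)$$
except with probability $Cme^{-x}$. Considering $a\ge x^{3/2}$ and $a<x^{3/2}$ separately, we obtain
$$\Big|\Big(\sum_kv_k^2\Big)^{1/2}-a\Big|\le Cx^{3/2}. \tag{6}$$
Finally, $|Z_I|\le\sqrt{2x}$ except with probability $2e^{-x}$. Combining the three bounds completes the proof. ∎

Let $\Lambda_I$ be the tent function that has slope $1/|I|$ over the left half of $I$, slope $-1/|I|$ over the right half, and is zero elsewhere. For a parameter $\theta\ge0$ and an integer $\ell\ge0$, define
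$$W^\ell(k)=S(k)+\sum_{I\subseteq[1,2^\ell n]}\big(\theta|I|^{1/2}Z_I-H_I\big)\Lambda_I(k),\qquad0\le k\le n. \tag{7}$$
Only the blocks inside $[1,n]$ and the blocks $[1,2^jn]$ with $1\le j\le\ell$ contribute.

By the Haar expansion of $S$,
$$W^\ell(k)=\theta\sum_{I\subseteq[1,2^\ell n]}|I|^{1/2}Z_I\Lambda_I(k)+k\,\frac{S(2^\ell n)}{2^\ell n}.$$
The last term tends to 0 a.s. as $\ell\to\infty$. The normalized Haar vectors form an orthonormal basis of the square-summable sequences. Hence $W^\ell$ converges a.s. to a walk $W^\infty$ with i.i.d. $N(0,\theta^2)$ steps.

Apply this construction independently to every interarrival and service stack, each with its own $\theta$. Leave the routing walks unchanged, and call the result $\omega^\ell$. Our control is $J_{h_0}(\omega^0)$, a non-linear function of the parameters.

Each parameter is fitted from an independent pilot sample of size $m$, as
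$$\theta=\Big(\frac1m\sum_{k=1}^m\tilde\xi_k^2\Big)^{1/2},\qquad L^3\le m\le n.$$
The proof of (6) shows that w.o.p. $|\theta-\sigma|\le CL^{3/2}/\sqrt m$ for every stack. We then call the pilot *good*.

**Lemma 6.** *Suppose that $L\ge\log t$, and put $\lambda=\sqrt{n/m}$. Given a good pilot, w.o.p. $\omega^\infty$ is regular and*
$$\|\omega-\omega^0\|\le C(L^3+\lambda L^2),\qquad\|\omega^\ell-\omega^\infty\|\le C\lambda(L+\ell)^22^{-\ell/2}\quad(\ell\ge0).$$
*If $m=n$, then w.o.p. all the $\omega^\ell$ are regular.*

*Proof.* Use Proposition 5 with $x=L$ for blocks inside $[1,n]$, and with $x=L+2j$ for $[1,2^jn]$. The failure probabilities have a negligible sum. Thus, w.o.p., all these blocks satisfy
$$\big|H_I-\theta|I|^{1/2}Z_I\big|\le Cx^2\big(1+\sqrt{|I|/m}\big).$$
At each point, at most one tent of each size is nonzero, and its height is at most $1/2$. On $[0,n]$ the tent of $[1,2^jn]$ is at most $2^{-j}$. Summing in (7) gives both inequalities.

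A good pilot has $\theta$ bounded in terms of $\kappa$, so $\omega^\infty$ is regular w.o.p. If $m=n$, each $\omega^\ell-\omega^\infty$ is linear on $[0,n]$, with slope at most $CL^2/n\le C\sqrt{L/n}$. The constants here depend only on $\kappa$, so they are covered by the choice of $C_1$. ∎

## 5 THE INITIAL TRANSIENT

We need the initialization bias to be far smaller than one customer, so Lemma 2 is not enough. We use the monotonicity of networks driven by fixed stacks; see Baccelli and Foss (1994).

Fix the service and routing stacks. Let $a$ count the customers supplied to each station from outside, including any present initially. Let $x$ be the vector of cumulative busy times. The number of arrivals at station $j$ is a nondecreasing function of $(a,x)$. The station is busy exactly when $x_j$ is less than the total service time of that many stack items. This gives the following property.

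**(M)** If $a\le a'$, $x\le x'$ and $x_j=x'_j$, and station $j$ is busy at $(a,x)$, then it is busy at $(a',x')$.

Write $T(s)$ for the vector of busy times and $B(s)=\sum_jT_j(s)$.

**Lemma 7.** *Consider two networks that use the same stacks.*

*(i) If $T'(0)\le T(0)$ and $A'\le A$, then $T'\le T$.*

*(ii) If arrivals stop at the count $a$, the total work $U(a)$ eventually done does not depend on their timing.*

*(iii) Suppose that both networks start from zero busy times, the unprimed one earlier, and have the same arrival counts. If $g=B(s)-B'(s)$, then $T'(s+g)\ge T(s)$.*

*Proof.* Busy times have piecewise constant, right-continuous slopes. By (M), no coordinate of $T'$ can be the first to overtake that of $T$. This proves (i). For (ii), start either network after the other has received all its arrivals, and apply (i).

For (iii), take $r\ge s$ and suppose that $T'(r)\ge T(s)$ fails. Let $u<s$ be the last time at which $T(u)\le T'(r)$. Some station $j$ has $T_j(u)=T'_j(r)$ and is busy in the unprimed network at time $u$. Then $T'_j(r)<T_j(s)$, and by (M) station $j$ is busy in the primed network at time $r$. So $\sum_j(T_j(s)-T'_j(r))^+$ falls at rate at least 1 until it vanishes. Its initial value is $g$. ∎

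**Proposition 8.** *Under the assumptions of Theorem 1, $\alpha(u)=E\int_u^{u+1}f(Q(s))\,ds$ converges to a limit $\alpha$. If (1) holds, then $|\alpha(t)-\alpha|$ is negligible.*

*Proof.* Fix $u\in[t,3t]$, and reset the clock to 0 at time $u-t/2$. From then on, call the real network *slow* and mark it with primes. Its residual service times become the first items of the stacks.

A *fast* network starts from the same state with the same stacks. It is given a head start long enough to clear all initial customers by time 0, and it receives the same subsequent arrivals.

Reveal a service time and its routing decision when the fast network begins that service. The unused items remain i.i.d., since the order of revelation depends only on the arrivals and on items already revealed. So from time 0 the fast network is an ordinary network that starts empty, with the residual interarrival times of the slow one.

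Let $\mathcal F_s$ contain the initial state, the items revealed by time $s$, and each stream's arrival epochs up to the first one after $s$. The gap $G(s)=B(s)-B'(s)$ is nonnegative and $\mathcal F_s$-measurable. With $g=G(s)$, Lemma 7(i) and (iii) give
$$T'(r+g)\ge T(r),\qquad G(r)\le(d+1)G(s)\qquad(r\ge s). \tag{8}$$

*Step 1: bounds on remaining work.* Let $V(r)=U(A(r))-B(r)$ be the work needed to empty the fast network if arrivals stop at time $r$. Given $\mathcal F_r$, this is the sum of the residual service times and the work along independent routes, one for each customer present. A route has at most $db$ visits on average from any starting point. Its work therefore has an exponential tail with scale $C$.

Lemma 3 applies to the original network before the reset and to the fast network after it. With (8), it gives a number $\beta=CL/\varepsilon$ such that w.o.p. $G(s)\le\beta$ for all $s$. Also, for each fixed $s\le t/4$, w.o.p.
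$$E[V(r)^2\mid\mathcal F_s]\le\beta^2\qquad(s\le r\le t). \tag{9}$$
To see this, let $X^*$ be 1 plus the largest queue length or residual service time up to time $t$. The left side of (9) is at most $CE[(X^*)^2\mid\mathcal F_s]$. The contribution of the exceptional event in Lemma 3 has negligible mean, so it is at most 1 w.o.p.

*Step 2: contraction of the gap.* Condition on $\mathcal F_s$ throughout this step. Suppose that (9) holds, that $g=G(s)\le\beta$, and that the residual interarrival times are at most $CL$. Let $k=\lceil C'\beta^2\rceil$, where $C'$ is a large constant of type $C$.

By **A2**, each interarrival distribution has a component of mass $\kappa^2/6$ whose density is one arch of $\cos^2$, supported on the middle third of the given interval. Mark the interarrival times drawn from that component. In each stream, shorten the first $k$ unrevealed marked times by $g/k$ each. They stay positive if $C'$ is large.

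Use a circle to denote the fast network continued from time $s$ with these arrivals. Then
$$A(r)\le A^\circ(r)\le A(r+g).$$
Lemma 7 gives $T(r)\le T^\circ(r)\le T'(r+g)$. In particular,
$$V^\circ(r)\le V(r+g)+dg. \tag{10}$$

All the shortened times are over by $s+\tau$ w.o.p., where $\tau=Ck$. On that event $A^\circ(r)=A(r+g)$ for $r\ge s+\tau$, and so
$$G(r+g)\le B(r+g)-B^\circ(r)=V^\circ(r)-V(r+g). \tag{11}$$

The square root of the marked density has a square-integrable derivative. Each shift therefore has squared Hellinger distance at most $C(g/k)^2$. Given the marks, the interarrival times are independent. The two arrival laws are thus at Hellinger distance at most $Cg/\sqrt k$.

The variables $V^\circ(r)$ and $V(r)$ are the same function of the arrivals and the stacks. For densities $p$ and $q$, the Cauchy–Schwarz inequality gives
$$\Big|\int V(p-q)\Big|\le\|\sqrt p-\sqrt q\|_2\,\big(\|V\sqrt p\|_2+\|V\sqrt q\|_2\big).$$
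With (9) and (10), this yields $EV^\circ(r)\le EV(r)+C\beta g/\sqrt k$.

Take expectations in (11), and average over $r\in[s+\tau,s+2\tau]$. The integral of $EV(r)-EV(r+g)$ telescopes to at most $g\beta$. Since $g\le\tau$, (8) gives
$$E\,G(s+3\tau)\le(d+1)\Big(\frac{C\beta}{\sqrt k}+\frac\beta\tau\Big)g+\text{negligible}.$$
Choose $C'$ so that the coefficient of $g$ is at most $1/e$.

*Step 3: conclusion.* Work on the event $G(0)\le\beta/(d+1)$, which holds w.o.p. if $\beta$ was chosen large enough. By (1), $\lceil L\rceil$ rounds of Step 2 fit into $[0,t/4]$. Hence $g=G(t/4)$ has negligible mean on this event.

For $r\ge t/2$, (8) gives $D(r-g)\le D'(r)\le D(r)$. Each completion changes a queue length by at most 1. Therefore, w.o.p.,
$$\int_{t/2}^{t/2+1}|Q(r)-Q'(r)|\,dr\le\sum_j\int_{t/2}^{t/2+1}\big(D_j(r)-D_j(r-g)\big)\,dr\le Ctg.$$
It follows that $\alpha(u)=E\psi(\rho(u-t/2))$ up to a negligible error. Here $\rho(s)$ is the vector of residual interarrival times at the original time $s$. The function $\psi(\rho)$ is the mean of $\int_{t/2}^{t/2+1}f(Q)$ for a network started empty with first arrivals at $\rho$. It satisfies $|\psi|\le Ct$.

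Under **A1** and **A2**, each residual interarrival time converges in total variation at an exponential rate, with constants depending only on $\kappa$. See Asmussen (2003, Section VII.2), and Bardet, Christen, and Fontbona (2017) for explicit constants. Thus $|\alpha(u)-\alpha(t)|$ is negligible, uniformly for $u\in[t,3t]$.

Finally, apply this bound with $(2^jt,2^{j/3}L)$ in place of $(t,L)$ for each $j\ge0$. These pairs satisfy (1), and the errors $(2^jt)^p\exp(-2^{j/3}L/p)$ have a negligible sum. Both assertions follow. ∎

## 6 CALIBRATION AND ESTIMATION

The estimator has two phases. The first fits $\theta$ as in Section 4. The second holds $\theta$ fixed and estimates the terms of a telescoping sum from independent replications.

*Proof of Theorem 1.* The limit $\alpha$ exists by Proposition 8. Put
$$\Delta=\delta/\varepsilon,\qquad L=p_0\log(C_0/(\varepsilon\delta)),$$
and let $t$ be the least power of 2 satisfying (1). If the absolute constant $p_0$ is large, then $L\ge\log t$ and each negligible quantity below is at most $(\delta/t)^{10}$. We use two further large constants of type $C$, chosen in the order $C_3$, $C_2$, and before $C_0$.

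Let $Y=\int_t^{t+1}f(Q(s))\,ds$ for the real network, truncated to $[-t^2,t^2]$. Set $Y=0$ if $n$ items per stack do not suffice. By Lemma 3 and Proposition 8, $|EY-\alpha|$ is negligible. Until the last paragraph, we condition on a good pilot.

*High accuracy: $\Delta\le C_2L^3$.* Take a pilot of size $m=n$. Let $\ell_*$ be the least nonnegative integer with $2^{\ell_*}\ge C_3L^4/\Delta^2$, so that $\ell_*\le L$. Since $J_t=0$,
$$
\begin{aligned}
EY={}&E[Y-J_{h_0}(\omega^0)]+\sum_{\ell<\ell_*}E[J_{h_0}(\omega^\ell)-J_{h_0}(\omega^{\ell+1})]\\
&+\sum_{h_0\le h<t}E[J_h(\omega^\infty)-J_{2h}(\omega^\infty)]+E[J_{h_0}(\omega^{\ell_*})-J_{h_0}(\omega^\infty)],
\end{aligned}\tag{12}
$$
where $h$ runs over powers of 2.

By Lemmas 4(ii) and 6, the last term is at most $CL^22^{-\ell_*/2}$ in absolute value, plus a negligible quantity. We omit it. The total bias is then at most $\Delta/2$.

The remaining terms satisfy the following bounds.

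| Difference | Second moment | Expected cost per replication |
|---|---|---|
| $Y-J_{h_0}(\omega^0)$ | $CL^6$ | $CtL^2$ |
| $J_{h_0}(\omega^\ell)-J_{h_0}(\omega^{\ell+1})$ | $CL^42^{-\ell}$ | $C2^\ell tL^2$ |
| $J_h(\omega^\infty)-J_{2h}(\omega^\infty)$ | $ChL$ | $Ct/h$ |

For the first row, Lemmas 3, 4(i) and 6 allow us to use Lemma 2 with $\zeta=CL^3$. Also, $|Y-f(Q(t))|\le CL$ by Lemma 3(i). The second row follows from Lemmas 4(ii) and 6. The third follows from Lemmas 2 and 4(i). Exceptional events contribute negligibly because the outputs are truncated.

The first two costs follow from Proposition 5. The third row needs no input samples. Between multiples of $h$, the increments of $\omega^\infty$ are independent Gaussian or centered multinomial variables. They can be generated directly, since a binomial variable takes bounded expected time whatever its parameters (Devroye 1986, Chapter X).

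There are at most $3L$ terms. For a term with second-moment bound $v$, average $\lceil12Lv/\Delta^2\rceil$ independent replications. Let $\hat\alpha$ be the sum of these independent averages. Its variance is at most $\Delta^2/4$.

The pilot and one replication of every term cost at most $C2^{\ell_*}tL^2\le CtL^8/\Delta^2$. The products of second moment and cost sum to at most $CtL^8$. The total cost is therefore at most
$$CtL^9/\Delta^2\le CL^{12}/\delta^2.$$

*Low accuracy: $\Delta>C_2L^3$.* Take $m=\lceil C_3nL^4/\Delta^2\rceil$. Let $h_*$ be the largest power of 2 not exceeding $\Delta^2/(C_3L)$. Since $C_2L^3<\Delta\le1/\varepsilon$, we have $L^3\le m\le n$ and $h_0\le h_*\le t$. Lemmas 2, 3, 4 and 6 give
$$|\alpha-EJ_{h_*}(\omega^\infty)|\le C\big(L^3+L^2\sqrt{n/m}+\sqrt{h_*L}\big)+\text{negligible}\le\Delta/2.$$
We use only the third row of the table, for $h_*\le h<t$, with the same numbers of replications. The variance is again at most $\Delta^2/4$. The cost, including the pilot, is at most $CtL^4/\Delta^2$.

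In both cases the mean squared error given a good pilot is at most $\Delta^2/2$. A bad pilot has negligible probability, and always $|\hat\alpha-\alpha|\le CLt^2$. It therefore adds at most $\Delta^2/2$. All sample sizes were fixed in advance. ∎

## 7 AN EXAMPLE AND TWO LOWER BOUNDS

A single station already shows that Theorem 1 cannot be improved by more than its logarithmic factor.

**Theorem 9.** *Let $d=1$, $f(x)=x$, $\varepsilon\le1/2$ and $\delta\le2^{-10}$. Suppose that an estimator draws at most $M$ service times and has root mean squared error at most $\delta/\varepsilon$ for every queue satisfying **A1–A3**. Then, for an absolute constant $c>0$:*

*(i) $M\ge c\delta^{-2}$, even if all means are given;*

*(ii) $M\ge c\varepsilon^{-2}\delta^{-2}$ if the mean service time is not given.*

*Proof.* Consider two service distributions whose values of $\alpha$ differ by at least $8\delta/\varepsilon$. By Chebyshev's inequality, the estimator distinguishes them with error probability at most $1/16$ under each. Pinsker's inequality then shows that $M$ times their Kullback–Leibler divergence is at least 1.

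Take Poisson arrivals of rate $\gamma=1-\varepsilon$. For (i), let service times equal $1/2$, $1$ and $3/2$ with probabilities $q$, $1-2q$ and $q$. The Pollaczek–Khinchine formula gives
$$\alpha=\gamma+\frac{\gamma^2(1+q/2)}{2\varepsilon}.$$
The choices $q=1/4$ and $q=1/4+128\delta$ have the required separation, and their divergence is $O(\delta^2)$.

For (ii), take exponential service times of rates $1$ and $1+32\varepsilon\delta$. Now $\alpha=\gamma/(\mu-\gamma)$, so the separation is again at least $8\delta/\varepsilon$. The divergence is $O(\varepsilon^2\delta^2)$. ∎

## 8 CONCLUSIONS

Under **A1–A3**, with known input means, the worst-case cost of estimating a Lipschitz steady-state mean to within $\delta/\varepsilon$ is $\delta^{-2}$, up to logarithms. A non-linear control with at most $2d$ fitted parameters attains this order. The familiar factor $\varepsilon^{-2}$ is unavoidable for an estimator that does not know the means.

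These are complexity results. We have not optimized the constants or the logarithmic exponent, and we report no experiments. The proof does not cover heavy tails, multiclass priorities or discontinuous functions of the scaled queue lengths. The coupling of Section 4 makes no reference to queues, so it may also serve other simulations whose output is stable under uniform perturbations of their input partial sums.

## REFERENCES

Asmussen, S. 1992. Queueing simulation in heavy traffic. *Mathematics of Operations Research* 17:84–111.

Asmussen, S. 2003. *Applied probability and queues*. 2nd ed. New York: Springer.

Baccelli, F., and S. Foss. 1994. Ergodicity of Jackson-type queueing networks. *Queueing Systems* 17:5–72.

Bardet, J.-B., A. Christen, and J. Fontbona. 2017. Quantitative exponential bounds for the renewal theorem with spread-out distributions. *Markov Processes and Related Fields* 23:67–86.

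Blanchet, J., and X. Chen. 2019. Perfect sampling of generalized Jackson networks. *Mathematics of Operations Research* 44:693–714.

Blanchet, J., X. Chen, P. Glynn, and N. Si. 2020. Efficient steady-state simulation of high-dimensional stochastic networks. arXiv:2001.08384.

Castelle, N., and F. Laurent-Bonvalot. 1998. Strong approximations of bivariate uniform empirical processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 34:425–480.

Chandrasekaran, R. 1970. A special case of the complementary pivot problem. *Opsearch* 7:263–268.

Chen, H., and D. D. Yao. 2001. *Fundamentals of queueing networks*. New York: Springer.

Dai, J. G., and S. P. Meyn. 1995. Stability and convergence of moments for multiclass queueing networks via fluid limit models. *IEEE Transactions on Automatic Control* 40:1889–1904.

Devroye, L. 1986. *Non-uniform random variate generation*. New York: Springer.

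Emsermann, M., and B. Simon. 2002. Improving simulation efficiency with quasi control variates. *Stochastic Models* 18:425–448.

Fomichov, V., J. González Cázares, and J. Ivanovs. 2021. Implementable coupling of Lévy process and Brownian motion. *Stochastic Processes and their Applications* 142:407–431.

Gamarnik, D., and A. Zeevi. 2006. Validity of heavy traffic steady-state approximations in generalized Jackson networks. *Annals of Applied Probability* 16:56–90.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56:607–617.

Harrison, J. M., and M. I. Reiman. 1981. Reflected Brownian motion on an orthant. *Annals of Probability* 9:302–308.

Henderson, S. G., and P. W. Glynn. 2002. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research* 27:253–271.

Henderson, S. G., and S. P. Meyn. 2020. Variance reduction in simulation of multiclass processing networks. arXiv:2005.14179.

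Horváth, L. 1992. Strong approximations of open queueing networks. *Mathematics of Operations Research* 17:487–508.

Kim, S., and S. G. Henderson. 2007. Non-linear control variates for regenerative steady-state simulation. In *Proceedings of the 2007 Winter Simulation Conference*.

Komlós, J., P. Major, and G. Tusnády. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32:111–131.

Kurtz, T. G. 1978. Strong approximation theorems for density dependent Markov chains. *Stochastic Processes and their Applications* 6:223–240.

Minh, D. L., and R. M. Sorli. 1983. Simulating the GI/G/1 queue in heavy traffic. *Operations Research* 31:966–971.

Whitt, W. 1989. Planning queueing simulations. *Management Science* 35:1341–1366.
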